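# THE MEMORY COST OF SEQUENTIAL DENSITY ESTIMATION WHEN THE SAMPLE ARRIVES IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with common density $f$. Davies (1973) gave conditions for pointwise and uniform strong consistency of the estimator

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n h_j^{-m}K\big((x-X_j)/h_j\big)\tag{1}$$

of Wolverton and Wagner (1969) and Yamato (1971). With (1), each observation can be discarded once it is read, and $n$ need not be known in advance.

Davies' conclusions depend on the order of reading. Let $K$ be uniform on the unit ball, of volume $\lambda$, and let $h_j=j^{-\tau}$ with $0<\tau<1/m$. Suppose $f$ is continuous and positive at $x$, and sort the sample by distance from $x$. The nonzero terms of (1) are then the first $J$, where $J$ is the last $j$ for which at least $j$ observations lie within $h_j$ of $x$. Binomial tail bounds give $J^{1+\tau m}\sim n\lambda f(x)$ a.s., so

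$$\hat f_n(x)=(n\lambda)^{-1}\sum_{j\le J}j^{\tau m}\to f(x)/(1+\tau m)\quad\text{a.s.}$$

The wrong factor is exactly the constant $\alpha$ in Davies' condition (8). We determine how much memory **any** sequential estimator, however nonlinear or randomized, needs in order to remove this defect while remaining nearly optimal in rate.

Logarithms are to base 2. Fix $\beta,B>0$. Let $\|\cdot\|_\beta$ be the Hölder norm, which bounds the derivatives of order less than $\beta$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest of them. Let $\mathcal F$ be the class of densities with $\|f\|_\beta\le B$. The minimax rate for estimating $f(0)$ over $\mathcal F$ is $n^{-\gamma}$, where $\gamma=\beta/(2\beta+m)$.

A *sequential estimator* reads $Y_1,Y_2,\dots$ and keeps a finite binary string

$$V_j=\Phi_j(V_{j-1},Y_j,\omega),\qquad V_0\text{ empty}.\tag{2}$$

Its estimate $T_n$ is a function of $(n,V_n,\omega)$. The maps are arbitrary measurable maps, and $\omega$ is a source of randomness for which no memory is charged. An *arrangement* of size $n$ from $f$ is a sequence $Y_j=X_{\pi(j)}$, $j\le n$. The random permutation $\pi$ may depend on the sample, but the sample and $\pi$ together are independent of $\omega$.

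We say that the estimator has *memory* $s_n$, a nondecreasing sequence, and *rate* $r_n$ if

$$\lim_{n\to\infty}\ \sup P\big(\max_{j\le n}\operatorname{length}(V_j)>s_n\big)=0,\tag{3}$$

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup P\big(|T_n-f(0)|>Cr_n\big)=0.\tag{4}$$

Both suprema are over $f\in\mathcal F$ and all arrangements of size $n$. We consider rates $r_n=A_nn^{-\gamma}$, where

$$\log A_n=a(\log n),\qquad a\ge1\text{ is nondecreasing},\qquad a(2t)/a(t)\to1.\tag{5}$$

This covers constants and powers of $\log n$ or $\log\log n$.

Theorems 1 and 2 show that, if (5) holds and $A_n\to\infty$, the least possible memory is

$$(\kappa+o(1))\frac{(\log n)^2}{\log A_n}\ \text{ bits},\qquad \kappa=\frac{\gamma^3(1-2\gamma)}{2(1-\gamma)}.\tag{6}$$

For $m=1$ and $\beta=2$, $\kappa=4/375$. For the minimax rate itself, the least memory is of order $(\log n)^2$. The optimal estimator also retains Davies' pointwise strong consistency in every arrangement. Theorem 3 shows that the minimax uniform rate on a cube costs $n^{m/(\beta+m)}$ bits, up to logarithmic factors.

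In the natural order, $O(\log n)$ bits suffice at a point. One uses (1) with $h_j=j^{-\gamma/\beta}$ and a kernel of order $\beta$, rounding the $j$th term to $\lceil\log j\rceil$ binary places. If $n$ is known, a fixed bandwidth gives the same bound in any order. Thus (6) is the cost of arbitrary order and unknown sample size together.

Later work on (1) and its variants, such as Devroye (1979), Hall and Patil (1994), Mokkadem, Pelletier and Slaoui (2009) and Comte and Marie (2020), assumes the natural order. So do the memory bounds of Quan and Lin (2022) for nonparametric estimation; see also the survey of Berg, Ordentlich and Shayevitz (2024). Tokdar, Martin and Ghosh (2009) address the order dependence of another recursion by averaging over permutations. Guha and McGregor (2009) separate random from adversarial order for quantiles. I know of no published memory bound for the present model.

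The closest method is that of Braverman, Garg and Woodruff (2020). They proved that finding the majority of $n$ fair coins needs order $\log n$ bits, and obtained bounds for many simultaneous copies of that problem. The idea of adding information over time scales comes from their work. Here we need the exact constant, and there is a further difficulty: since the whole sample is i.i.d., the later observations reveal much about the earlier ones. Our lower bound overcomes this by hiding only a sparse set of time intervals. Our upper bound exploits it by storing residues, in the spirit of Wyner and Ziv (1976), together with the approximate counters of Morris (1978).

## 2. Memory Bounds.

Throughout, $t=\log n$, and $C$ denotes constants independent of $n$. We use three standard consequences of (5), for which see Bingham, Goldie and Teugels (1987), Chapter 1:

$$a(t)=t^{o(1)},\qquad \int_1^t\frac{du}{a(u)}\sim\frac t{a(t)},\qquad \sup_{u\le t}\frac{u^2}{a(u)}\sim\frac{t^2}{a(t)}.\tag{7}$$

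**Pointwise:** The lower bound needs two lemmas. The first is a form of the rectangle property of communication protocols.

**LEMMA 1.** *Let $\omega,\mathcal E_1,\dots,\mathcal E_q$ be independent. Let $Z_0$ be constant, and let $Z_c=\phi_c(Z_{c-1},\mathcal E_c,\omega)$ take values in a finite set. Let $[c_r,d_r]$, $r\le k$, be disjoint intervals of indices. Let $\zeta_r$ be a square integrable function of the $\mathcal E_c$ in the $r$th interval, and let $\mathcal O$ be the collection of the $\mathcal E_c$ outside all the intervals. Then*

$$\sum_rE\operatorname{Var}(\zeta_r\mid\omega,Z_{c_r-1},Z_{d_r})\le E\operatorname{Var}\Big(\sum_r\zeta_r\ \Big|\ \omega,\mathcal O,Z_q\Big).$$

PROOF. Fix $\omega$ and $\mathcal O$. The event that $(Z_{c_r-1},Z_{d_r})=(z_r,z_r')$ for every $r$ is either empty or the intersection of the independent events "the $r$th interval carries $z_r$ to $z_r'$". Given all these boundary states, the $\zeta_r$ are therefore independent, and each has its conditional law given $(\omega,Z_{c_r-1},Z_{d_r})$. So the left side is the expected conditional variance of $\sum\zeta_r$ given $\omega$, $\mathcal O$ and all boundary states. These determine $Z_q$, and the inequality follows. ∎

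A *batch* of intensity $\mu$ is a Poisson process on $R^m$ with integrable intensity function $\mu$, listed in uniformly random order.

**LEMMA 2.** *(i) Concatenate independent batches whose intensities sum to $\nu f$. The total number $N$ of points is Poisson with mean $\nu$, and given $N$ the list is an arrangement from $f$.*

*(ii) The total variation distance between batches of intensities $\mu$ and $\mu'$ is at most $\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$.*

PROOF. Part (i) is the superposition theorem. Part (ii) follows because the Hellinger affinity of the two processes is $\exp(-\frac12\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}^2)$. ∎

**THEOREM 1.** *Suppose that (5) holds and that a sequential estimator has memory $s_n$ and rate $A_nn^{-\gamma}$. If $A_n\to\infty$, then*

$$\liminf_{n\to\infty}\frac{s_n\log A_n}{(\log n)^2}\ge\kappa.$$

*If $A_n$ is bounded, then $\liminf s_n/(\log n)^2>0$.*

PROOF. Assume first that $A=A_n\to\infty$, and fix an integer $R>8$. All $o$-terms refer to $n\to\infty$ and are uniform in the other indices. We construct one random list that can begin a sample of size at most $n$, and can also begin samples of many larger sizes.

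*Step 1. Scales.* By (5) we can choose $\Gamma\to\infty$ with $\log\Gamma=o(\log A)$ and $A_N\le A\Gamma^{1/2}$ for $N\le n^3$. Put $G=A\Gamma^3$ and

$$\nu_i=nG^{i/(\gamma(1-2\gamma))},\qquad \rho_i=(G\nu_i^{-\gamma})^{1/\beta},\qquad b_i=A\Gamma^2\nu_i^{1-\gamma}.$$

Let $L$ be the largest $i$ with $\nu_i^{1-\gamma}\le n$. Then $\nu_L\le n^2$, $\rho_1\to0$, $\rho_{i+1}/\rho_i\to0$, and

$$L\sim\frac{\gamma^2(1-2\gamma)}{1-\gamma}\,\frac t{\log A}.\tag{8}$$

Since $\gamma m/\beta=1-2\gamma$, we also have

$$b_i\rho_i^{-\beta}=\nu_i/\Gamma,\qquad b_i\rho_{i+1}^{m/2}=\nu_i^{1/2}/\Gamma.\tag{9}$$

Let $f_0$ be a normal density wide enough that $\|f_0\|_\beta\le B/2$, and let $\chi$ be the indicator of the unit ball. Choose a smooth $\theta$ with $|\theta|\le\chi$, $\theta(0)=1$ and $\int\theta=0$. Set $\theta_l(y)=\theta(y/\rho_l)$. For $w\in R^L$, with $w_0=w_{L+1}=0$, define

$$\Psi_w=\sum_{l=1}^Lw_l(\theta_l-\theta_{l+1})=\sum_{l=1}^{L+1}(w_l-w_{l-1})\theta_l.$$

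Split the last sum as $\Psi_w^{\le i}+\Psi_w^{>i}$ according as $l\le i$ or $l>i$. Note that $\Psi_w^{\le i}(0)=w_i$. If $W$ is a random vector with $EW_l^2\le2b_i^2$ for every $l$, then (9) and summation of geometric series give

$$E\|\Psi_W^{\le i}\|_\beta\le C\nu_i/\Gamma,\qquad E\|\Psi_W^{>i}\|_{L^2}\le C\nu_i^{1/2}/\Gamma.\tag{10}$$

*Step 2. The initial list.* Take the complete $R$-ary tree of depth $J=\lceil2t/\log R\rceil+1$. Number its nodes $c=1,\dots,q$ in depth-first order, each node before its descendants. Put $\sigma_j=nt^{-3}R^{-j}$.

Independently for each node $c$, of depth $j$ say, draw $\xi_c$ uniformly from $[-\sigma_j,\sigma_j]^L$ and then a batch of intensity

$$\lambda_c=2L\sigma_j\chi+\Psi_{\xi_c}\ge0.$$

Let $\mathcal E_c$ consist of $\xi_c$ and this batch. Feed the batches to the estimator in order. Their total intensity $\Lambda$ satisfies $\Lambda\le4L(J+1)\sigma_0\chi=o(n)\chi$.

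Let $Z_c$ consist of the stored string and the number of points read after batch $c$. Replace it by an absorbing symbol $\dagger$ once the string has exceeded $s_n$ bits or more than $n$ points have been read. Then $Z_c$ has the form required in Lemma 1 and takes at most $2^{s_n+O(t)}$ values.

Conditionally on the $\xi_c$, we may append a batch of intensity $nf_0/2-\Lambda$. Lemma 2(i), condition (3) and the monotonicity of $s_n$ then show that $P(Z_q=\dagger)\to0$.

*Step 3. Hidden sums can be recovered.* Fix $i\le L$ and a set $\mathcal H$ of nodes for which $W=\sum_{c\in\mathcal H}\xi_c$ has $EW_l^2\le2b_i^2$ for all $l$. Let $\mathcal O=(\mathcal E_c)_{c\notin\mathcal H}$. We claim that

$$E\operatorname{Var}(W_i\mid\omega,\mathcal O,Z_q)=o(b_i^2).\tag{11}$$

Define

$$f=f_0+\nu_i^{-1}\Psi_W^{\le i},\qquad \mu=\nu_if-\Lambda,\qquad \mu'=\nu_if_0-(\Lambda-\Psi_W).$$

Since $|W_l|\le(J+1)\sigma_0$, both parts of $\Psi_W$ are bounded in absolute value by $o(n)\chi$. Hence $f$ is a density and $\mu,\mu'\ge\nu_if_0/2$. By (10), $f\in\mathcal F$ with probability $1-o(1)$.

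Append a batch of intensity $\mu$, and let $T$ be the final estimate. Apply Lemma 2(i) conditionally on all the $\xi_c$. With probability $1-o(1)$ the sample size $N$ lies in $[\nu_i/2,2\nu_i]$, and then $r_N\le2A\Gamma^{1/2}\nu_i^{-\gamma}$. By (4), $|T-f(0)|\le A\Gamma\nu_i^{-\gamma}$ with probability $1-o(1)$. Since $f(0)=f_0(0)+W_i/\nu_i$, the variable $\hat W=\nu_i(T-f_0(0))$ satisfies

$$P(|\hat W-W_i|>b_i/\Gamma)=o(1).\tag{12}$$

Now $\mu'-\mu=\Psi_W^{>i}$, and $f_0$ is bounded below on the unit ball. By (10) and Lemma 2(ii), (12) remains true if the appended batch has intensity $\mu'$. But $\mu'$ is a function of $\mathcal O$. So this version of $\hat W$ can be computed from $(\omega,\mathcal O,Z_q)$ and independent randomness; we set it to zero if $Z_q=\dagger$.

As a sum of independent centered uniform variables, $W_i$ has $EW_i^4\le3(EW_i^2)^2\le12b_i^4$. Truncating $\hat W$ at $\pm Mb_i$ therefore gives mean squared error at most $b_i^2(\Gamma^{-2}+M^2o(1)+CM^{-2})$. Letting $M\to\infty$ slowly proves (11).

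*Step 4. Sums over single intervals can be recovered.* For a leaf $d$, let $c_j$ be its ancestor of depth $j$, and put

$$\zeta^j=\sum_{c_j\le c\le d}\xi_c,\qquad \eta_{ij}(d)=\sigma_j^{-2}E\operatorname{Var}(\zeta_i^j\mid\omega,Z_{c_j-1},Z_d).$$

The interval $[c_j,d]$ lies in the subtree of $c_j$. So for every $l$,

$$E(\zeta_l^j)^2\le\tfrac13\sigma_j^2\sum_{r\ge0}R^{-r}\le\sigma_j^2.\tag{13}$$

Call a pair $(i,j)$, with $1\le i\le L$, *active* if

$$\sigma_0/b_i\le R^j\le(\sigma_0/b_i)^2.$$

For such a pair $j<J$. The integer $k=\lceil b_i^2/\sigma_j^2\rceil$ satisfies $k\le R^j$ and $b_i^2\le k\sigma_j^2\le2b_i^2$.

Choose $k$ distinct nodes of depth $j$ and one leaf $d_r$ below each. The corresponding intervals are disjoint, and by (13) their union is a permissible set $\mathcal H$. Lemma 1 and (11) give

$$\sigma_j^2\sum_{r\le k}\eta_{ij}(d_r)=o(b_i^2).$$

Average over all choices of the nodes and leaves. We find that the mean $\bar\eta_{ij}$ of $\eta_{ij}(d)$ over all leaves is $o(1)$, uniformly over active pairs.

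*Step 5. Entropy.* Fix a leaf $d$. Let $\mathcal G_j$ be generated by $\omega$ and the $\mathcal E_c$ with $c<c_j$. Writing $H$ for entropy and $I$ for mutual information, the chain rule gives

$$s_n+O(t)\ge H(Z_d\mid\omega)\ge\sum_{j<J}I(Z_d;\mathcal G_{j+1}\mid\mathcal G_j).\tag{14}$$

The vector $U=\zeta^j-\zeta^{j+1}$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. Its coordinates are independent. Each has differential entropy at least $\log(2\sigma_j)$, because $\xi_{c_j}$ is an independent summand of $U$.

The predictor $E(\zeta_i^j\mid\omega,Z_{c_j-1},Z_d)$ is determined by $\mathcal G_j$ and $Z_d$. By (13), it estimates $U_i$ with mean squared error at most $2\sigma_j^2(\eta_{ij}(d)+R^{-2})$. The normal law maximizes entropy for a given second moment, and $\pi e<9$. Therefore

$$I(Z_d;\mathcal G_{j+1}\mid\mathcal G_j)\ge-\frac12\sum_{i:\,(i,j)\text{ active}}\log\big(9(\eta_{ij}(d)+R^{-2})\big).$$

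Insert this in (14), average over $d$, and use Jensen's inequality. Once all $\bar\eta_{ij}\le R^{-2}$, each active pair contributes at least $\log R-3$.

For each $i$, at least $\log(\sigma_0/b_i)/\log R-1$ values of $j$ are active. Moreover $\log(\sigma_0/b_i)=\gamma t(1-i/L)+o(t)$. Summing over $i$ and using (8),

$$s_n+O(t)\ge\Big(1-\frac3{\log R}-o(1)\Big)\frac{\gamma tL}2=\Big(1-\frac3{\log R}-o(1)\Big)\frac{\kappa t^2}{\log A}.$$

Since $\log A=o(t)$ and $R$ is arbitrary, the first assertion follows.

Now let $A_n$ be bounded, and suppose the second assertion fails. Choose $n_k\ge4$ with $s_{n_k}\le(\log n_k)^2/k^2$ and $\log n_{k+1}\ge(\log n_k)^2$. Put $a'(t)=k$ on $[\log n_k,\log n_{k+1})$, and $a'=1$ below $\log n_1$. Then $a'$ satisfies (5) and tends to infinity. The estimator also has the slower rate defined by $a'$, and this contradicts the first assertion. ∎

**THEOREM 2.** *If (5) holds, there is a randomized sequential estimator with rate $A_nn^{-\gamma}$ and memory $(\kappa+o(1))(\log n)^2/\log A_n$. In addition, for every density $f$ continuous at $0$ and every choice of one arrangement of each size $n$, it satisfies $T_n\to f(0)$ with probability one.*

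PROOF. *Step 1. Construction.* Let $K$ be bounded and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Define levels $p=1,2,\dots$ by

$$t_1=1,\qquad t_{p+1}=t_p+\frac{a(t_p)}{\gamma(1-2\gamma)},\qquad n_p=2^{t_p},$$

$$h_p=n_p^{-\gamma/\beta},\qquad v_p=h_p^m=n_p^{2\gamma-1},\qquad \Delta_p=2^{\lceil\gamma t_p\rceil},\qquad D_p=2^{\lceil t_p^{2/3}\rceil}.$$

An observation $y$ *hits* level $p$ if $0<\|y\|\le h_p$. Each level has variables $M_p$ and $\tilde S_p$, initially $1$ and $0$. At a hit, do the following with fresh independent randomness.

(a) Double $M_p$ with probability $1/M_p$.

(b) Put $\delta_p=(\Delta_p/D_p)\min(1,\Delta_p/M_p)$. Round $K(y/h_p)$ without bias to one of the two adjacent multiples of $\delta_p$, and add the result to $\tilde S_p$.

The mesh $\delta_p$ changes only by halving, so $\tilde S_p$ is always a multiple of it. Call level $l$ *alive* if

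$$M_p\le D_p(1+n_lv_p)\quad\text{for all }p\ge l.\tag{15}$$

A level that has died stays dead, and all levels above a living level are alive.

For each level that has been hit we store $\log M_p$. If that level is alive, we also store the residue of $\tilde S_p$ modulo $D_p\Delta_p$. The residue can be updated without knowing $\tilde S_p$, and its number of possible values is

$$D_p^2\max(1,M_p/\Delta_p).\tag{16}$$

*Step 2. Counters.* Consider an arrangement of size $n$ from $f\in\mathcal F$. Let $p^*$ be the first level with $v_{p^*}\le n^{-4}$. Then $t_{p^*}=O(t)$, and $p^*=O(t/a(t))$ by (7). Put $\Gamma=2^{t^{3/5}}$. With probability $1-O(n^{-2})$, the following all hold:

- level $p^*$ is not hit;
- each level $p<p^*$ is hit at most $C(nv_p+t)$ times;
- after the $r$th hit of any level $p$, we have $r/\Gamma\le M_p\le\Gamma r$.

The first two statements follow from the union bound and Bernstein's inequality.

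For the third, the numbers of hits spent at successive values of $M_p$ are independent geometric variables. To exceed $\Gamma r$, the counter must leave every power of two in $[r,\Gamma r]$ within $r$ hits. This has probability at most $\prod_{0\le k<\lfloor\log\Gamma\rfloor}2^{-k}\le2^{-t^{6/5}/3}$ for large $n$. To remain below $r/\Gamma$, it must spend at least $r/(t+1)$ hits at one value below $r/\Gamma$. This has probability at most $(t+1)\exp(1-\Gamma/(t+1))$. Both bounds can be summed over $r\le n$ and $p<p^*$.

We work on this event from now on. In particular, at all times,

$$M_p\le C\Gamma(nv_p+t).\tag{17}$$

*Step 3. Memory.* At any time, let $l$ be the lowest living level and put $u=\min(t_l,t)$. By (15) and (17),

$$M_p\le2^{O(t^{2/3})}(1+2^uv_p)\qquad(l\le p<p^*).$$

By (16), the residue at level $p$ needs at most $(u-(1-\gamma)t_p)_++O(t^{2/3})$ bits. Each $\log M_p$ can be written in self-delimiting form in $O(\log t)$ bits, and these numbers determine the lengths of all the residues. So the total is at most

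$$\Sigma(u)+O\big(t^{5/3}/a(t)\big),\qquad \Sigma(u)=\sum_{p:\,t_p\ge u}(u-(1-\gamma)t_p)_+.$$

As $u\to\infty$, the $t_p$ in $[u,u/(1-\gamma)]$ have spacing $(1+o(1))a(u)/(\gamma(1-2\gamma))$. Hence

$$\Sigma(u)\sim\frac{\gamma(1-2\gamma)}{a(u)}\cdot\frac{\gamma^2u^2}{2(1-\gamma)}=\frac{\kappa u^2}{a(u)}.$$

Since $u\le t$, (7) gives the stated bound on memory.

*Step 4. Decoding.* Let $i$ be the first level with $t_i\ge t-a(t)/\gamma$. Then $t_i\le t+2a(t)/(1-2\gamma)$, so

$$h_i^\beta\le A_nn^{-\gamma},\qquad (nv_i)^{-1/2}\le A_nn^{-\gamma}.\tag{18}$$

For $i\le p\le p^*$, the quantities $t$, $n/n_p$, $v_p/v_{p+1}$ and $\Delta_{p+1}/\Delta_p$ are at most $\Gamma^{o(1)}$. Every fixed power of $\Gamma$ is $o(D_p)$. In particular, (17) shows that level $i$ is alive.

Let $S_p=\sum_{j\le n}K(X_j/h_p)$, which does not depend on the order. Taylor's formula and Bernstein's inequality show that, with probability $1-O(n^{-2})$,

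$$|S_p-nv_pf(0)|\le C\big(nv_ph_p^\beta+(nv_pt)^{1/2}+t\big)\le\Gamma\Delta_p\qquad(i\le p\le p^*).\tag{19}$$

Given the arrangement and the history of the counters, $\tilde S_p-S_p$ is a sum of independent centered rounding errors. Each is at most $\Delta_p/D_p$ in absolute value. The $r$th has variance at most $\delta_p\sup|K|\le C\Gamma\Delta_p^2/(rD_p)$, so the total variance is at most $Ct\Gamma\Delta_p^2/D_p$. Bernstein's inequality now gives, with probability $1-O(n^{-2})$,

$$|\tilde S_p-S_p|\le\Delta_p/\Gamma\qquad(i\le p\le p^*).\tag{20}$$

By (19) and (20), for $i\le p<p^*$ and large $n$,

$$\Big|\tilde S_p-\frac{v_p}{v_{p+1}}\tilde S_{p+1}\Big|\le4\Gamma^3\Delta_p<\tfrac12D_p\Delta_p.$$

Thus $\tilde S_p$ is the member of its stored residue class nearest to $(v_p/v_{p+1})\tilde S_{p+1}$. Starting from $\tilde S_{p^*}=0$, this rule recovers $\tilde S_{p^*-1},\dots,\tilde S_i$ in turn.

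Let $T_n'$ be the value so obtained at level $i$, divided by $nv_i$, with $T_n'=0$ if level $i$ is dead. On the events above, $T_n'$ differs from the ordinary kernel estimator $S_i/(nv_i)$ by at most $\Delta_i/(\Gamma nv_i)=o(n^{-\gamma})$. By (18), $T_n'$ has rate $A_nn^{-\gamma}$.

*Step 5. Strong consistency.* Store also the exact number of nonzero observations in the ball about $0$ of volume $2^{-2^k}$, for each $k\ge1$ for which this number is positive. With probability $1-O(n^{-2})$ this takes $O(t\log t)=o(t^2/a(t))$ bits.

At time $n$, take $k$ with $t/4<2^k\le t/2$. Let $T_n''$ be the corresponding count divided by $n2^{-2^k}$. Finally, let $T_n$ be the point of $[T_n''-1/t,\,T_n''+1/t]$ nearest to $T_n'$.

If $f$ is continuous at $0$, then $ET_n''\to f(0)$, and Bernstein's inequality gives $P(|T_n''-ET_n''|>n^{-1/5})=O(n^{-2})$. Hence $T_n\to f(0)$ with probability one. Over $\mathcal F$, the bias of $T_n''$ is bounded by a negative power of $n$. So $P(T_n\ne T_n')\to0$ uniformly, and the rate is preserved. ∎

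**Uniform:** Now let $T_n$ be a function on $Q=[0,1)^m$, and define the *uniform rate* by using $\sup_Q|T_n-f|$ in (4). The minimax uniform rate is $(\log n/n)^\gamma$.

In the natural order, $n^{m/(2\beta+m)+o(1)}$ bits suffice: one fits a piecewise polynomial to the last complete block of indices $(2^{k-1},2^k]$. In arbitrary order the exponent is larger. The upper bound below uses an adaptive partition of a kind familiar in stream processing; see Hershberger, Shrivastava, Suri and Tóth (2006).

**THEOREM 3.** *Put $k_n=(n/\log n)^{m/(\beta+m)}$. Every sequential estimator with uniform rate $(\log n/n)^\gamma$ and memory $s_n$ satisfies $\liminf s_n/k_n>0$. There is a deterministic one with memory $O(k_n\log n)$.*

PROOF. For the lower bound, let $1/h=\lfloor\epsilon(n/\log n)^{1/(\beta+m)}\rfloor$, where $\epsilon>0$ is a small constant. Divide $Q$ into $h^{-m}$ cubes of side $h$. In the $l$th cube, place at the center a copy $\theta_l$ of the function $\theta$ from Theorem 1, scaled to radius $h/4$. Let $\xi_l$ be independent fair signs, and put $b=\inf_Qf_0/8$.

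Feed the estimator a batch of intensity $bn(1_Q+\sum\xi_l\theta_l)$, which is at most $nf_0/4$. Define the resulting state $Z$ as in Step 2 of Theorem 1. As there, $Z$ takes at most $2^{s_n+O(t)}$ values and $P(Z=\dagger)\to0$.

Next feed it a batch of intensity $\nu f_0-bn1_Q$, where $\nu=C_0nh^{-\beta}$. This batch is independent of the signs. By Lemma 2(i), the whole list is an arrangement from

$$f=f_0+bC_0^{-1}h^\beta\sum_l\xi_l\theta_l,$$

and $f\in\mathcal F$ if $C_0$ is a large enough constant, independent of $\epsilon$. For large $n$,

$$(\log\nu/\nu)^\gamma\le C\epsilon^{\gamma(\beta+m)}h^\beta.$$

So if $\epsilon$ is small, the values of the final estimate at the centers reveal all the signs with probability at least $1/2$. On the other hand, given $\omega$ and the second batch, at most $2^{s_n+O(t)}$ sign vectors can be produced from $Z$. Hence $s_n+O(t)\ge h^{-m}$, which proves the lower bound.

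For the upper bound, consider the dyadic subcubes of $Q$, those of level $p$ having side $2^{-p}$. Put $\Delta_p=\lceil(p+1)2^{p\beta}\rceil$. Initially only $Q$ is open. An open cube records every later observation that falls in it. When a cube of level $p$ has recorded $\Delta_p$ observations, its children are opened.

An open cube stores its count and the sums of the monomials of degree less than $\beta$, in coordinates that map the cube onto $Q$. Each term is rounded to $\lceil p\beta\rceil$ binary places.

At most $2^m\min(2^{pm},n/\Delta_p)$ cubes of level $p+1$ are ever opened. Summing over $p$ gives $O(k_n)$ cubes. Their levels are $O(\log n)$, so each needs $O(\log n)$ bits.

At time $n$, take $p$ with $2^{-p}$ of order $(\log n/n)^{1/(2\beta+m)}$. Consider the orthogonal projection estimator onto polynomials of degree less than $\beta$ on the cubes of level $p$. With exact sums over the whole sample, its uniform error is $O_P(2^{-p\beta})$, by Taylor's formula, Bernstein's inequality and a union bound. We compute it from the stored sums instead, using zero for cubes not yet open.

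An observation missed by a cube of level $p$ is among the first $\Delta_r$ recorded by its ancestor of some level $r<p$. So each cube misses at most $\sum_{r<p}\Delta_r=O(\Delta_p)$ observations. This changes the estimate by $O(\Delta_p2^{pm}/n)=O(2^{-p\beta})$.

With probability tending to one, every cube of level $p$ contains $O(n2^{-pm})$ observations. Rounding then also changes the estimate by $O(2^{-p\beta})$. All these bounds are uniform over $\mathcal F$ and over arrangements, and the proof is complete. ∎

Unlike the pointwise bounds, the two bounds in Theorem 3 differ by a factor $\log n$. I have not closed that gap.
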